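\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Max}{\operatorname{MAX}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\textbf{A Second Hidden ReLU Layer of Cubic Width Suffices\\ to Compute the Maximum of $n$ Numbers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two hidden ReLU layers are known to compute the maximum of $n$ numbers for every $n$, but the best general bound on the width of the second layer is $2^{O(n\log n)}$.
For six numbers, a hexagon identity of Myrisiotis needs only $41$ gates in that layer.
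We show that a narrow second layer exists for every $n$: width $n(n-1)^2+2$ suffices, with zero biases, rational weights, and a first layer of width $2^{O(n^6)}$.
More generally, second-layer width $2dE+2$ suffices for the support function of any $d$-dimensional polytope with $E$ edges.
In the other direction, the maximum requires at least $n/2$ second-layer gates, however wide the first layer is.
The proofs are self-contained and involve no computer calculation.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Networks built from the gate $\ReLU(t)=\max(t,0)$ compute exactly the continuous piecewise linear functions~\cite{ABMM}.
Every such function is a signed sum of maxima of affine functions~\cite{WS}, so the study of depth has centered on $\Max_n(x)=\max\{x_0,\ldots,x_{n-1}\}$.
Hertrich, Basu, Di Summa, and Skutella~\cite{HBDS} expected this function to need logarithmically many hidden layers.
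Two hidden layers were then shown to suffice for five inputs by Bakaev, Brunck, Hertrich, Stade, and Yehudayoff~\cite{BBHSY}, for eight by Wang and Basu~\cite{WB}, and for twelve by Rue\ss{} et~al.~\cite{Ruess}.
Brunck, Hertrich, Rue\ss{}, Stade, and Yehudayoff~\cite{BHRSY} proved that they suffice for all $n$.

With the depth settled, the widths remain, and the known networks have a very large second layer.
The best general bound that we know of is due to Zimmermann~\cite{Zim}, whose network has widths $O(n^2)$ and $2^{O(n\log n)}$.
By contrast, Myrisiotis~\cite{Myr} found an identity that expresses $\Max_6$ through just thirty-nine absolute values of one-hidden-layer functions.
It gives widths $17$ and $41$, and that paper asks how small each width can be.
We study this question for the second layer and for all $n$.
Our main result is that identities with polynomially many such terms always exist.

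\subsection{Our Results}
\label{sec:results}

Let $w(n)$ be the least width of the second hidden layer among all networks with two hidden layers that compute $\Max_n$.
We prove that, for $n\ge3$,
\[
\left\lceil n/2\right\rceil\le w(n)\le n(n-1)^2+2.
\]

Call a function \emph{shallow} if it is a linear form plus a linear combination of absolute values of linear forms.
These are the functions that a zero-bias first layer can supply to a gate of the second.
The \emph{support function} of a polytope $P$ is $x\mapsto\max_{a\in P}\langle a,x\rangle$.
The upper bound comes from the following identity.

\begin{theorem}[restated as Theorem~\ref{thm:hull}]
\label{ithm:hull}
Let $f$ be the support function of a $d$-dimensional polytope with $E$ edges.
There are shallow functions $G_0,G_1,\ldots,G_{dE}$ and $H_1,\ldots,H_{dE}$ such that
\[
f=G_0+\sum_{k=1}^{dE}\bigl(\ReLU(G_k+H_k)-\ReLU(G_k)\bigr).
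\]
\end{theorem}

The function $\Max_n$ is the support function of a simplex, for which $d=n-1$ and $E=\binom n2$.

\begin{corollary}[restated as Corollary~\ref{cor:network}]
\label{icor:network}
For every $n\ge3$, the function $\Max_n$ is computed by a zero-bias network with rational weights and two hidden layers, of widths $2^{O(n^6)}$ and $n(n-1)^2+2$.
For the support function of any $d$-dimensional polytope with $n$ vertices and $E$ edges, widths $2^{O(n^6)}$ and $2dE+2$ suffice with real weights.
\end{corollary}

Composing with an affine map leaves both widths unchanged.
Hence every convex piecewise linear function with $n\ge3$ affine pieces can be computed with fewer than $n^3$ second-layer gates, whatever the dimension of its input.
The next theorem limits how much of the second layer can be traded for gates in the first.

\begin{theorem}[restated as Theorem~\ref{thm:lower}]
\label{ithm:lower}
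Every network with two hidden layers that computes $\Max_n$ has at least $\lceil n/2\rceil$ gates in its second hidden layer.
\end{theorem}

\subsection{Our Techniques}
\label{sec:techniques}

We describe the construction for $\Max_n$.
Fix numbers $q_0<\cdots<q_{n-1}$ and plot the points $(q_i,x_i)$.
The ascending edges of their upper convex hull form a path from the point $0$ to the highest point.
The inputs for which this path contains the edge $ij$ form a convex cone $K_{ij}$.
Summing the increments along the path gives, for almost every $x$,
\[
\Max_n(x)=x_0+\sum_{i<j}\one_{K_{ij}}(x)\,(x_j-x_i).
\]
This formula is short, but its terms are discontinuous.
If $x_j-x_i$ were replaced by a shallow function vanishing on the hyperplanes that bound $K_{ij}$, then two gates would compute the term, no matter how complicated that function was.

We obtain such replacements by using $n-1$ generic vectors $q$ at once.
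To control where a shallow function vanishes, we write $e^\ell$ in place of each absolute value $|\ell|$.
The resulting exponential sums form a ring, and divisibility by $e^b-1$ forces the shallow function to vanish on the hyperplane $b=0$.
The construction has three steps in this ring.
First, an explicit antiderivative represents the $n$ linear pieces of the maximum by sums that agree to high order along the hyperplanes $x_i=x_j$.
Second, these sums split into contributions indexed by sets $S$ of inputs, each divisible by a high power of $\prod_{i\in S,\,j\notin S}(e^{x_i}-e^{x_j})$.
Third, each such power is distributed among the vectors $q$, so that the share of each vector vanishes on the required hyperplanes.

There are exponentially many contributions, but they all use the same $(n-1)\binom n2$ cones.
Those belonging to one cone are added before the second layer is applied, which keeps that layer narrow.

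The lower bound is a parity argument.
A zero-bias network with few second-layer gates is an even function on a large subspace, whereas the maximum is not even on any subspace of dimension above $n/2$.

\subsection{Other Related Work}
\label{sec:related}

Safran~\cite{Saf}, building on Safran, Reichman, and Valiant~\cite{SRV}, proved that a network with two hidden layers needs width $\Omega(n^2)$ to compute $\Max_n$.
That bound concerns the wider of the two layers, and its proof counts first-layer gates.
The constructions of~\cite{BHRSY,Zim} spend one gate on each member of a large family of pyramids over parallelepipeds.
We do not use them, so our argument also gives a different proof of their depth bound.

Several of our ingredients come from other subjects.
The hull path is the parametric, or shadow-vertex, path of Gass and Saaty~\cite{GS}.
Encoding a vanishing condition as divisibility by a binomial is standard in discrete tomography~\cite{HT}, and tuples of polynomials with prescribed divisors of their differences are studied as generalized splines~\cite{GTV}.
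Bandlow and Musiker~\cite{BM} used antiderivatives of $\prod_l(t-z_l)^M$ to construct quasi-invariants of the symmetric group; see also~\cite{SY}.
Lemma~\ref{lem:lift} uses a Laurent version of their integral.
In the lower bound, the removal of biases is from~\cite{HBDS}, and the fact that a shallow function has a linear odd part is well known; see, for example,~\cite{BJKK}.

\subsection{Discussion}
\label{sec:discussion}

Corollary~\ref{icor:network} lowers the second-layer width from $2^{O(n\log n)}$ to $O(n^3)$.
It does not lower the total size: the first layer is far wider than those of~\cite{Myr,Zim}, and its gates are not restricted to comparisons of two inputs.
One consequence is that no lower bound beyond cubic order for the maximum can be proved by counting second-layer gates alone.

The improvement is asymptotic.
For six inputs our construction uses $152$ second-layer gates, so the hexagon identity remains better in that case.

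\subsection{Open Problems}
\label{sec:open}

\paragraph{The exponent.}
Our bounds place the growth of $w(n)$ between linear and cubic.
We do not know whether $w(n)/n$ is unbounded.

\paragraph{Both layers at once.}
By~\cite{Zim} and Corollary~\ref{icor:network}, either hidden layer can be given polynomial width.
Can both have polynomial width in the same network?

\paragraph{Six inputs.}
Theorem~\ref{ithm:lower} and~\cite{Myr} give $3\le w(6)\le41$.
It would be interesting to see whether a richer first layer shortens the hexagon identity.

\subsection*{AI Disclosure}

This manuscript, including its proofs, was produced by a large language model.
The arguments have not been checked in a proof assistant.

\subsection{Paper Organization}

Section~\ref{sec:preliminaries} introduces networks and exponential sums.
Theorem~\ref{ithm:hull} is proved in Section~\ref{sec:hull} and converted into a network in Section~\ref{sec:network}.
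Section~\ref{sec:lower} contains the lower bound.

\section{Preliminaries}
\label{sec:preliminaries}

We use the model of~\cite{Myr}, which has no skip connections and requires equality at every real input.

\begin{definition}[Network with two hidden layers]
\label{def:network}
Matrices $W_1,W_2,W_3$ and biases $\beta_1,\beta_2,\beta_3$ of compatible sizes, where $W_3$ has one row, define the function
\[
x\mapsto W_3\ReLU\bigl(W_2\ReLU(W_1x+\beta_1)+\beta_2\bigr)+\beta_3,
\]
with $\ReLU$ applied to each entry.
The \emph{widths} are the numbers of rows of $W_1$ and of $W_2$.
\end{definition}

Write $[n]=\{0,\ldots,n-1\}$.
We identify the vertices of a polytope $P\subseteq\R^m$ with linear forms $\ell_0,\ldots,\ell_{n-1}$ on $\R^m$, and put
\[
f=\max_{i\in[n]}\ell_i,\qquad \bar\ell=\frac1n\sum_{i\in[n]}\ell_i.
\]
A reader interested only in $\Max_n$ may take $\ell_i(x)=x_i$ throughout.
For $n\le2$ the function $f$ is itself shallow, so we assume $n\ge3$.

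The differences $\ell_i-\ell_j$ span a space of dimension $d=\dim P$.
A \emph{triple} is a three-element set $T\subseteq[n]$, and $U_T$ denotes the span of the differences $\ell_i-\ell_j$ with $i,j\in T$.
Three vertices of a polytope are never collinear, so $\dim U_T=2$.

\begin{definition}[Exponential sums]
\label{def:sums}
An \emph{exponential sum} is a finite formal sum $F=\sum_\ell c_\ell e^\ell$ over linear forms $\ell$ on $\R^m$, with real coefficients.
The rule $e^\ell e^{\ell'}=e^{\ell+\ell'}$ makes these sums a commutative ring.
The \emph{length} of $F$ is its number of nonzero coefficients, and its \emph{evaluation} is the shallow function
\[
\ev(F)=\sum_\ell c_\ell\,|\ell|.
\]
For a linear form $b$, let $I(b)$ be the ideal spanned by all differences $e^{\ell+tb}-e^\ell$, where $\ell$ is a linear form and $t\in\R$.
\end{definition}

The map $\ev$ is linear, but it does not respect products.
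The length of a product is at most the product of the lengths.
Polynomials and Laurent polynomials in variables $z_0,\ldots,z_{n-1}$ will have rational coefficients.
The substitution $z_i=e^{\ell_i}$ turns them into exponential sums, and it is understood whenever we evaluate them.

\begin{lemma}[Vanishing]
\label{lem:vanishing}
Let $b,b_1,\ldots,b_d,\ell,\ell'$ be linear forms.
\begin{enumerate}
\item If $F\in I(b)$, then $\ev(F)$ vanishes wherever $b$ does.
\item If $\ell-\ell'$ lies in the span of $b_1,\ldots,b_d$, then $e^\ell-e^{\ell'}=B_1+\cdots+B_d$, where each $B_r$ lies in $I(b_r)$ and has length at most two.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $|\ell+tb|-|\ell|$ vanishes wherever $b$ does, which gives the first part by linearity.
For the second, write $\ell=\ell'+\sum_r t_rb_r$, put $\gamma_r=\ell'+\sum_{s\le r}t_sb_s$, and take $B_r=e^{\gamma_r}-e^{\gamma_{r-1}}$.
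\end{proof}

\section{The Hull Identity}
\label{sec:hull}

Each pair of gates in Theorem~\ref{ithm:hull} will be supported on one of the following cones.
Call $q\in\R^m$ a \emph{direction} if $\ell_0(q)<\cdots<\ell_{n-1}(q)$.
Since the $\ell_i$ are distinct, we can number them so that the directions form a nonempty open set.

\begin{definition}[Hull cones]
\label{def:cones}
For a direction $q$, indices $i<j$, and $l\notin\{i,j\}$, put
\[
b^q_{ijl}=\ell_i+\frac{\ell_l(q)-\ell_i(q)}{\ell_j(q)-\ell_i(q)}\,(\ell_j-\ell_i)-\ell_l.
\]
The \emph{hull cone} of the pair $i<j$ is
\[
K^q_{ij}=\bigl\{x:\ \ell_j(x)>\ell_i(x)\text{ and }b^q_{ijl}(x)>0\text{ for all }l\notin\{i,j\}\bigr\}.
\]
\end{definition}

For a triple $T$, the forms in $U_T$ that vanish at $q$ constitute a line, and we fix a generator $b^q_T$ of it.
The form $b^q_{ijl}$ is nonzero, lies in $U_{\{i,j,l\}}$, and vanishes at $q$.
It is therefore a nonzero multiple of $b^q_{\{i,j,l\}}$.

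\begin{theorem}[restatement of Theorem~\ref{ithm:hull}]
\label{thm:hull}
If $P$ has dimension $d$ and $E$ edges, then there are shallow functions $G_0,G_1,\ldots,G_{dE}$ and $H_1,\ldots,H_{dE}$ such that, on all of $\R^m$,
\begin{equation}\label{eq:hull}
f=G_0+\sum_{k=1}^{dE}\bigl(\ReLU(G_k+H_k)-\ReLU(G_k)\bigr).
\end{equation}
\end{theorem}

The proof rests on six lemmas.
The first two concern the cones, and the other four construct the functions $H_k$.

\begin{lemma}[Ascending path]
\label{lem:path}
Let $q$ be a direction.
\begin{enumerate}
\item Suppose that the numbers $\ell_i(x)$ are distinct, that $\ell_t(x)$ is the largest, and that $b^q_T(x)\ne0$ for every triple $T$.
Then, for all real numbers $y_0,\ldots,y_{n-1}$,
\[
y_t=y_0+\sum_{i<j}\one_{K^q_{ij}}(x)\,(y_j-y_i).
\]
\item If $K^q_{ij}$ is nonempty, then $\ell_i$ and $\ell_j$ are the endpoints of an edge of $P$.
\end{enumerate}
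\end{lemma}

\begin{proof}
Consider the planar points $(\ell_l(q),\ell_l(x))$, which are numbered from left to right.
The number $b^q_{ijl}(x)$ is the height of the line through the points $i$ and $j$ above the point $l$.
Thus $x\in K^q_{ij}$ exactly when this line has positive slope and passes strictly above all the other points.

In the first part no three points are collinear, so these pairs $ij$ are precisely the edges of positive slope of the upper convex hull.
That hull is the graph of a concave function, and its edges of positive slope form a path from the leftmost point $0$ to the highest point $t$.
The path is empty if $t=0$.
The sum telescopes along it.

For the second part, take $x\in K^q_{ij}$ and let $s$ be the slope of the line through the points $i$ and $j$.
Then $\ell_l(x-sq)$ is largest exactly for $l=i$ and $l=j$.
So $x-sq$ exposes a face of $P$ whose only vertices are $\ell_i$ and $\ell_j$.
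\end{proof}

\begin{lemma}[Two gates per cone]
\label{lem:gates}
Let $b_1,\ldots,b_k$ be nonzero linear forms, where $k\ge1$, and let $K$ be the set on which all of them are positive.
If a shallow function $H$ vanishes on each hyperplane $b_j=0$, then there is a shallow function $G$ with
\[
\one_K\,H=\ReLU(G+H)-\ReLU(G).
\]
\end{lemma}

\begin{proof}
Define
\[
p(x)=\frac2\pi\int_0^\infty\prod_{j=1}^k\bigl(1-\cos(s\,b_j(x))\bigr)\,\frac{ds}{s^2},
\qquad
\nu(x)=\sum_{j=1}^k\ReLU(-b_j(x)).
\]
The integral converges, and its integrand is nonnegative.
We have $p(x)=0$ if some $b_j(x)$ is zero, and $p(x)>0$ otherwise.

We claim that $p$ is shallow.
For $\varepsilon\in\{-1,0,1\}^k$ with $h$ nonzero entries, put $c_\varepsilon=(-1/2)^h$.
Writing each cosine as an average of two complex exponentials gives
$\prod_j(1-\cos\theta_j)=\sum_\varepsilon c_\varepsilon\cos\bigl(\sum_j\varepsilon_j\theta_j\bigr)$,
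and taking $\theta=0$ gives $\sum_\varepsilon c_\varepsilon=0$.
Since $\int_0^\infty(1-\cos st)\,s^{-2}\,ds=\pi|t|/2$, it follows that
\begin{equation}\label{eq:p}
p=-\sum_{\varepsilon\in\{-1,0,1\}^k}c_\varepsilon\,\Bigl|\sum_j\varepsilon_jb_j\Bigr|.
\end{equation}
For example, $p=\min(|b_1|,|b_2|)$ when $k=2$.

The hyperplanes of the absolute values in $H$ and $p$, which include all $b_j=0$, cut $\R^m$ into finitely many closed polyhedral cones.
The functions $H$, $p$ and $\nu$ are linear on each cone, and $\R^m\setminus K$ is a union of some of the cones.
Now $H$ vanishes wherever $p$ does, and outside $K$ the function $p$ vanishes wherever $\nu$ does.
Each cone has finitely many generators.
Comparing values at these generators yields positive integers $\lambda$ and $\mu$ with
\[
|H|\le\lambda p\quad\text{on }\R^m,\qquad p\le\mu\nu\quad\text{on }\R^m\setminus K.
\]

Put $G=\lambda(p-2\mu\nu)$.
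On $K$ we have $\nu=0$, so $G\ge|H|$ and the two gates differ by $H$.
Outside $K$ we have $G\le-\lambda p\le-|H|$, so both gates are zero.
\end{proof}

We next represent the linear pieces of $f-\bar\ell$ by Laurent polynomials that agree with one another to any prescribed order.

\begin{lemma}[Lifting the pieces]
\label{lem:lift}
For every integer $M\ge1$ there are Laurent polynomials $F_0,\ldots,F_{n-1}$ in $z_0,\ldots,z_{n-1}$ with the following properties.
\begin{enumerate}
\item If $\ell_i(x)=f(x)$, then $\ev(F_i)(x)=f(x)-\bar\ell(x)$.
\item For $i\ne j$, the difference $F_i-F_j$ is divisible by $(z_i-z_j)^M$.
\item Each $F_i$ is homogeneous of degree zero, and all its exponents lie between $-nM$ and $nM$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha$ range over the nonzero vectors in $\{0,\ldots,M\}^n$, and write
\[
|\alpha|=\sum_l\alpha_l,\qquad z^\alpha=\prod_lz_l^{\alpha_l},\qquad c_\alpha=(-1)^{|\alpha|}\prod_l\binom M{\alpha_l}.
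\]
By the binomial theorem, $\sum_\alpha c_\alpha=-1$.
With one more variable $t$, define
\[
\Phi(t)=-\frac12\sum_\alpha\frac{c_\alpha}{|\alpha|}\Bigl(t^{|\alpha|}z^{-\alpha}+t^{-|\alpha|}z^{\alpha}\Bigr),
\qquad F_i=\Phi(z_i).
\]
The third property is immediate.

For the first, let $\ell_\alpha=\sum_l\alpha_l\ell_l/|\alpha|$, a convex combination of the vertices.
Then
\[
\ev(F_i)=-\sum_\alpha c_\alpha\,|\ell_i-\ell_\alpha|.
\]
At a point where $\ell_i=f$, every $\ell_i-\ell_\alpha$ is nonnegative, so this sum equals $\ell_i+\sum_\alpha c_\alpha\ell_\alpha$.
The vector $\sum_\alpha c_\alpha\alpha/|\alpha|$ has equal coordinates by symmetry, and they add up to $-1$.
Hence $\sum_\alpha c_\alpha\ell_\alpha=-\bar\ell$, as required.

For the second, differentiate with respect to $t$ and apply the binomial theorem:
\[
2t\,\Phi'(t)=\prod_l\Bigl(1-\frac{z_l}t\Bigr)^M-\prod_l\Bigl(1-\frac t{z_l}\Bigr)^M.
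\]
The omitted vector $\alpha=0$ contributes $1$ to each product, and these contributions cancel.
Thus $(t-z_j)^M$ divides $\Phi'(t)$ in the ring of Laurent polynomials.
Write $\Phi(t)-\Phi(z_j)=(t-z_j)^kR(t)$ with $k\ge1$ and $R(z_j)\ne0$.
The derivative of this expression vanishes at $t=z_j$ to order exactly $k-1$, so $k>M$.
Substituting $t=z_i$ proves the second property.
\end{proof}

For a nonempty set $S\subseteq[n]$, define the \emph{cut product}
\[
\Delta_S=\prod_{i\in S}\ \prod_{j\in[n]\setminus S}(z_i-z_j).
\]
In particular, $\Delta_{[n]}=1$.

\begin{lemma}[Splitting along cuts]
\label{lem:cuts}
Let $N\ge1$, and let $F_0,\ldots,F_{n-1}$ be polynomials such that $(z_i-z_j)^{3^nN}$ divides $F_i-F_j$ whenever $i\ne j$.
Then there are polynomials $R_S$, one for each nonempty $S\subseteq[n]$, with
\[
F_i=\sum_{S\ni i}\Delta_S^N\,R_S\qquad\text{for every }i\in[n].
\]
If all $F_i$ are homogeneous of degree $D$, then the $R_S$ can be chosen of degree at most $D$.
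\end{lemma}

\begin{proof}
For $S\subseteq[s]$, let $\Delta_{S,s}$ be the product of $z_i-z_j$ over $i\in S$ and $j\in[s]\setminus S$.
For $s=1,\ldots,n$ we construct polynomials $Q_S$, indexed by the nonempty $S\subseteq[s]$, such that
\[
F_i=\sum_{S\ni i}Q_S\quad\text{for }i\in[s],
\qquad\text{and}\qquad
\Delta_{S,s}^{3^{n-s}N}\text{ divides }Q_S.
\]
For $s=1$ take $Q_{\{0\}}=F_0$.

Suppose that the polynomials are given for some $s<n$.
Put $k=3^{n-s-1}N$, and put $u_i=(z_i-z_s)^k$ for $i\in[s]$.
The binomial expansion of $((z_i-z_s)-(z_j-z_s))^{2k}$ expresses $(z_i-z_j)^{2k}$ as a multiple of $u_i$ plus a multiple of $u_j$.
Multiply these expressions over all $i\in S$ and $j\in[s]\setminus S$, and expand.
Each term selects $u_i$ or $u_j$ from every pair $(i,j)$.
If some $u_i$ with $i\in S$ is never selected, then every $u_j$ with $j\in[s]\setminus S$ is selected.
Therefore $\Delta_{S,s}^{2k}$ is a multiple of $\prod_{i\in S}u_i$ plus a multiple of $\prod_{j\in[s]\setminus S}u_j$.
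This also holds for $S=[s]$, where the second product is $1$.

Since $\Delta_{S,s}^{3k}$ divides $Q_S$, we obtain $Q_S=Q_S'+Q_S''$, where
\[
\begin{aligned}
Q_S'&\ \text{ is divisible by }\ \Delta_{S,s}^k\prod_{i\in S}u_i=\Delta_{S,s+1}^k,\\
Q_S''&\ \text{ is divisible by }\ \Delta_{S,s}^k\prod_{j\in[s]\setminus S}u_j=\pm\Delta_{S\cup\{s\},s+1}^k.
\end{aligned}
\]
Assign $Q_S'$ to the set $S$, assign $Q_S''$ to $S\cup\{s\}$, and assign $F_s-\sum_SQ_S''$ to $\{s\}$.
The required sums are then correct for all $i\in[s+1]$.

It remains to check divisibility for the set $\{s\}$.
Fix $i\in[s]$ and compute modulo $u_i$.
We have $Q_S''\equiv Q_S$ if $i\in S$, and $Q_S''\equiv0$ otherwise.
Hence
\[
F_s-\sum_SQ_S''\equiv F_s-F_i\equiv0\pmod{u_i}.
\]
No two of the $u_i$ share an irreducible factor, so their product $\pm\Delta_{\{s\},s+1}^k$ divides this polynomial.
This completes the induction, and the case $s=n$ gives the $R_S$.
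For the last assertion, keep only the homogeneous component of degree $D$ of each $\Delta_S^NR_S$.
\end{proof}

The last two lemmas choose the directions and distribute a power of each cut product among them.
For directions $q^1,\ldots,q^d$ we abbreviate $b_T^{q^r}$ to $b_T^r$ and $K_{ij}^{q^r}$ to $K_{ij}^r$.

\begin{lemma}[General position]
\label{lem:generic}
There are rational directions $q^1,\ldots,q^d$ such that, for all triples $T_1,\ldots,T_d$, the span of $b^1_{T_1},\ldots,b^d_{T_d}$ contains at least one of $U_{T_1},\ldots,U_{T_d}$.
\end{lemma}

\begin{proof}
Suppose that $q^1,\ldots,q^{r-1}$ have been chosen.
There are finitely many spaces of the form $W=\operatorname{span}(b^1_{T_1},\ldots,b^{r-1}_{T_{r-1}})$.
Whenever $W\cap U_T$ is a line for such a space $W$ and a triple $T$, record a form that generates this line.
Choose a rational direction $q^r$ at which no recorded form vanishes.
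This is possible because the directions form a nonempty open set.
The nonzero form $b_T^r\in U_T$ does vanish at $q^r$, so
\[
U_T\not\subseteq W\quad\Longrightarrow\quad b^r_T\notin W.
\]

Now suppose that the span of $b^1_{T_1},\ldots,b^d_{T_d}$ contains no $U_{T_r}$.
By the implication, each of these $d$ forms lies outside the span of its predecessors.
They therefore span the whole $d$-dimensional space generated by the differences $\ell_i-\ell_j$.
That space contains every $U_T$, a contradiction.
\end{proof}

Fix such directions.
Say that $S$ \emph{splits} a triple $T$ if $T$ meets both $S$ and $[n]\setminus S$.

\begin{lemma}[Distributing a cut product]
\label{lem:distribute}
Let $L=d\binom n3$.
For every nonempty $S\subseteq[n]$ there are exponential sums $D_{S,1},\ldots,D_{S,d}$, of total length at most $2^{n^2L}$, such that
\[
\Delta_S^L=D_{S,1}+\cdots+D_{S,d}
\]
and $D_{S,r}\in I(b^r_T)$ for every $r$ and every triple $T$ split by $S$.
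\end{lemma}

\begin{proof}
We prove the following statement by induction on $k$.
Let $\mathcal T_1,\ldots,\mathcal T_d$ be sets of triples split by $S$, with $\sum_r|\mathcal T_r|\le k$.
Then $\Delta_S^k=D_1+\cdots+D_d$, where $D_r\in I(b^r_T)$ for all $T\in\mathcal T_r$, and the total length is at most $2^{n^2k}$.
The lemma is the case where $k=L$ and each $\mathcal T_r$ consists of all split triples.

If some $\mathcal T_r$ is empty, take $D_r=\Delta_S^k$ and let the other summands be zero.
The length bound holds because $\Delta_S$ is a product of at most $n^2/4$ binomials.
This case includes $k=0$.

Otherwise choose $T_r\in\mathcal T_r$ for every $r$.
By Lemma~\ref{lem:generic}, the span of $b^1_{T_1},\ldots,b^d_{T_d}$ contains some $U_{T_r}$.
As $S$ splits $T_r$, the span contains $\ell_i-\ell_j$ for some $i\in S$ and $j\notin S$.
Apply the second part of Lemma~\ref{lem:vanishing} to the factor $e^{\ell_i}-e^{\ell_j}$ of $\Delta_S$, and multiply by the other factors.
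This gives
\[
\Delta_S=B_1+\cdots+B_d,\qquad B_s\in I(b^s_{T_s}),
\]
with total length at most $2d\cdot2^{n^2/4}\le2^{n^2}$.

For each $s$, apply the induction hypothesis with $T_s$ deleted from $\mathcal T_s$ and the other sets unchanged.
Write the result as $\Delta_S^{k-1}=\sum_rD_r^{(s)}$, and put
\[
D_r=\sum_{s=1}^dB_s\,D_r^{(s)}.
\]
These sums add up to $\Delta_S^k$ and have total length at most $2^{n^2}2^{n^2(k-1)}$.
Let $T\in\mathcal T_r$.
The factor $D_r^{(s)}$ lies in $I(b^r_T)$ except possibly when $s=r$ and $T=T_r$, and in that case $B_s$ lies in it.
Hence $D_r\in I(b^r_T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
\emph{The lifted pieces.}
Put $L=d\binom n3$ and $M=3^n(L+1)$, and take $F_0,\ldots,F_{n-1}$ from Lemma~\ref{lem:lift}.
Let $Z=(z_0\cdots z_{n-1})^{nM}$.
Each $ZF_i$ is a homogeneous polynomial of degree $n^2M$.
The irreducible polynomial $z_i-z_j$ divides no monomial, so $(z_i-z_j)^M$ divides $ZF_i-ZF_j$ in the polynomial ring as well.
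Apply Lemma~\ref{lem:cuts} to the $ZF_i$ with $N=L+1$, and divide by $Z$.
We obtain Laurent polynomials $R_S$, each with at most $(n^2M+1)^n$ terms, such that
\begin{equation}\label{eq:cuts}
F_i=\sum_{S\ni i}\Delta_S^{L+1}R_S.
\end{equation}

\emph{One share for each direction.}
Substitute $z_i=e^{\ell_i}$, take the $D_{S,r}$ from Lemma~\ref{lem:distribute}, and define shallow functions
\begin{equation}\label{eq:shares}
h_{S,r}=\ev\bigl(\Delta_S\,R_S\,D_{S,r}\bigr),\qquad f_i^r=\sum_{S\ni i}h_{S,r}.
\end{equation}
Since $\sum_rD_{S,r}=\Delta_S^L$, Equation~\eqref{eq:cuts} and the linearity of $\ev$ give $\sum_rf_i^r=\ev(F_i)$.
So, by Lemma~\ref{lem:lift},
\begin{equation}\label{eq:top}
f(x)=\bar\ell(x)+\sum_{r=1}^df_t^r(x)\qquad\text{whenever }\ell_t(x)=f(x).
\end{equation}

\emph{Vanishing on the bounding hyperplanes.}
For $i<j$ put $H_{ij}^r=f_j^r-f_i^r$.
This is a signed sum of the functions $h_{S,r}$ over the sets $S$ that contain exactly one of $i$ and $j$.
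For such a set, $\Delta_S$ lies in $I(\ell_j-\ell_i)$.
Moreover, $S$ splits every triple $\{i,j,l\}$, so $D_{S,r}$ lies in $I(b^r_{\{i,j,l\}})$ for every $l\notin\{i,j\}$.
The product $\Delta_SR_SD_{S,r}$ lies in all these ideals.
By Lemma~\ref{lem:vanishing}, $H^r_{ij}$ therefore vanishes on each of the $n-1$ hyperplanes in the definition of $K^r_{ij}$.
Lemma~\ref{lem:gates} now provides a shallow function $G^r_{ij}$ with
\begin{equation}\label{eq:pair}
\one_{K^r_{ij}}\,H^r_{ij}=\ReLU(G^r_{ij}+H^r_{ij})-\ReLU(G^r_{ij}).
\end{equation}

\emph{Telescoping.}
Put $G_0=\bar\ell+\sum_rf_0^r$.
Let $x$ lie on none of the hyperplanes $\ell_i=\ell_j$ and $b_T^r=0$.
For each $r$, apply the first part of Lemma~\ref{lem:path} with the direction $q^r$ and the numbers $y_i=f_i^r(x)$.
Then Equation~\eqref{eq:top} becomes
\[
f(x)=G_0(x)+\sum_{r=1}^d\sum_{i<j}\one_{K^r_{ij}}(x)\,H^r_{ij}(x).
\]
By the second part of that lemma, the inner sum may be restricted to the $E$ pairs that form edges of $P$.
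Substituting Equation~\eqref{eq:pair} into the remaining $dE$ terms gives Equation~\eqref{eq:hull} at $x$.

\emph{Ties.}
We have excluded only finitely many hyperplanes, and both sides of Equation~\eqref{eq:hull} are continuous.
The identity therefore holds everywhere.
\end{proof}

\section{A Network with a Second Layer of Cubic Width}
\label{sec:network}

Equation~\eqref{eq:hull} determines the second layer.
The first layer has to supply the absolute values that occur in its shallow functions, so we count them.

\begin{corollary}[restatement of Corollary~\ref{icor:network}]
\label{cor:network}
The support function of a $d$-dimensional polytope with $n$ vertices and $E$ edges is computed by a zero-bias network with two hidden layers, of widths $2^{O(n^6)}$ and $2dE+2$.
For $\Max_n$ the second width is $n(n-1)^2+2$, and the weights can be chosen rational.
\end{corollary}

\begin{proof}
We keep the notation of the preceding proof, in which $L\le n^4$ and $M=2^{O(n)}$.
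The exponential sums in Equation~\eqref{eq:shares}, taken over all $S$ and $r$, have total length at most
\[
2^n\cdot2^{n^2/4}\cdot(n^2M+1)^n\cdot2^{n^2L}=2^{O(n^6)}.
\]
This bounds the number of distinct absolute values in $G_0$ and all the $H_k$.
By Equation~\eqref{eq:p} and the definition of $\nu$, each of the $dE\le n^3$ remaining functions $G_k$ involves at most $3^{n-1}$ more.
The linear terms of all these functions lie in the span of $\ell_0,\ldots,\ell_{n-1}$.

Let the first layer contain $\ReLU(\ell)$ and $\ReLU(-\ell)$ for every form $\ell$ that occurs in one of these absolute values, and for $\ell=\ell_0,\ldots,\ell_{n-1}$.
The sum of the two gates is $|\ell|$ and their difference is $\ell$.
So every $G_k$ and $H_k$ is a linear combination of the $2^{O(n^6)}$ outputs of this layer.

Let the second layer contain the $2dE$ gates of Equation~\eqref{eq:hull}, together with $\ReLU(G_0)$ and $\ReLU(-G_0)$.
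Output weights $\pm1$ then produce $f$, and no bias is used.
For the simplex, $2dE=2(n-1)\binom n2=n(n-1)^2$.

If the $\ell_i$ are rational, then the forms $b^r_T$ and $b^{q^r}_{ijl}$ can be taken rational, because the directions are rational.
So can the coefficients $t_r$ in each application of Lemma~\ref{lem:vanishing}.
All other constants in the construction are rational, and hence so are the weights.
\end{proof}

\section{A Linear Lower Bound for the Second Layer}
\label{sec:lower}

The following bound allows arbitrary real weights and biases, and a first layer of any width.

\begin{theorem}[restatement of Theorem~\ref{ithm:lower}]
\label{thm:lower}
If a network as in Definition~\ref{def:network} computes $\Max_n$, then $W_2W_1$ has rank at least $\lceil n/2\rceil$.
In particular, the second hidden layer has at least $\lceil n/2\rceil$ gates.
\end{theorem}

\begin{proof}
For $s>0$ we have $\Max_n(x)=\Max_n(sx)/s$, so dividing all biases by $s$ does not change the computed function.
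Letting $s\to\infty$, we may assume that the biases are zero.

Let $X$ be the kernel of $W_2W_1$.
For $x\in X$,
\[
W_2\ReLU(W_1x)-W_2\ReLU(-W_1x)=W_2W_1x=0.
\]
The second layer thus receives the same input at $x$ and at $-x$, and $\Max_n(x)=\Max_n(-x)$ on $X$.

It suffices to show that $\dim X\le\lfloor n/2\rfloor$, and we may assume $X\ne\{0\}$.
Restrict the $n$ coordinate forms to $X$, and let $Q$ be their convex hull in the dual space $X^*$.
The restricted forms span $X^*$, so the vertices of $Q$ do too.
The support function of $Q$ is the restriction of $\Max_n$ to $X$, which is even.
Hence $Q=-Q$.
As $Q\ne\{0\}$, the origin is not a vertex, and the at most $n$ vertices fall into opposite pairs.
One vertex from each pair suffices to span $X^*$, so $\dim X\le\lfloor n/2\rfloor$.
\end{proof}

\end{document}
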